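\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,tikz}

\DeclareMathOperator{\conv}{conv}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Direct Proof of the Conversion Bound\\ for Partially Interpretable Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially interpretable decision tree predicts on some of its leaves
and hands the others to a black box. A cheap way to obtain one is to
grow an ordinary tree and decide afterwards which leaves to hand over.
Schwartz, Berton and van Erven proved that this conversion loses at most
$1/8$ in risk against an oracle, up to three error terms. Their proof
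passes through convex duality.

We prove the same theorem directly, with the same assumptions and
constants, by comparing both sides with deferring at random. Two of the
converted models suffice to match random deferral, and one linear
inequality limits how far the oracle can improve on it. No duality,
subgradients or case distinctions are needed.
\end{abstract}

\section{Introduction}

Small decision trees are easy to understand, but they often predict less
well than large, opaque models. Partially interpretable models combine
the two: a simple model answers where it can, and defers the remaining
inputs to a black box \citep{WangLin2021,Frost2024}. A method for
learning such models is judged by a curve, which gives its risk as a
function of the fraction of inputs that it may defer.

\citet{Schwartz2026} study a conversion method, which first grows a tree
without regard to the black box, for instance by \texttt{CART}
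\citep{Breiman1984}, and then selects leaves to defer at a price
$\lambda$ per input. Their main theorem states that the resulting curve
exceeds that of an oracle, who may also choose the tree, by at most
$\frac18(1+2\epsilon)^2+\delta+\alpha$. Here $\epsilon$ and $\delta$ are
the optimization errors of the two stages, and $\alpha$ quantifies how
unevenly the mistakes of the black box are spread. Theirs is the only
proof we know of, and the purpose of this note is to give a simpler one.

\paragraph{The existing proof}
The original argument (their Section~4.1 and Appendix~C) has four steps.
It shows that the conversion curve is convex and piecewise linear, so
that it has a subgradient everywhere, including at the endpoints. It
uses this subgradient as a price, to bound the gap between the curves by
a gap between Lagrangian values. It then bounds the oracle's Lagrangian
value by minimizing on each leaf separately. Lastly, it maximizes the
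resulting estimate over the price, distinguishing three ranges.

\paragraph{A direct proof}
In Section~\ref{sec:bound} we replace these steps by a comparison with
one explicit line: the risk of the grown tree when a coin flip decides
whether to defer. Mixing the converted models for the price zero and for
one very large price matches this line up to $\delta$. For the oracle we
only split the domain into its deferred and undeferred parts, and obtain
a parallel line below all achievable trade-offs. The theorem follows by
adding the two inequalities.

Several elementary facts are shared with \citet{Schwartz2026}, and we
take them from their proof: conversion competes with always and with
never deferring; a large price forces zero deferral; the excess errors
of the black box sum to zero; and some label is wrong at most half the
time. All of them are derived below. Our contribution is to show that
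they give the theorem without any of the four steps above.

\paragraph{Further related work}
Random deferral is a customary experimental baseline, and interpolating
between two classifiers by a coin flip is standard in ROC analysis
\citep{Scott1998,ProvostFawcett2001}. The comparison between rejecting
and guessing belongs to the classical theory of the reject option
\citep{Chow1970}. For cascades of two fixed models,
\citet{Jitkrittum2023} show that the deferral rule may ignore the second
model if its error probability is constant, a condition related to
$\alpha=0$. Other methods for learning trees that defer are given by
\citet{Heile2026}. Our proof does not rely on results from any of these
papers.

\section{Partially Interpretable Models}

\subsection{Setting}

We use the definitions of \citet{Schwartz2026}. Let $(X,Y)$ have an
arbitrary distribution $P$ on $\cX\times\{0,1\}$, write
$R(h)=P(h(X)\neq Y)$ for the risk of a classifier $h$, and fix a black
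box $b:\cX\to\{0,1\}$. All sets and functions are taken to be
measurable.

Let $\cC$ be any class of finite partitions of $\cX$, such as the
partitions into leaves of trees of a given depth. The model class is
\[
  \cF=\big\{(\cP,\sigma)\mid \cP\in\cC,\ \sigma:\cP\to\{0,1,\bot\}\big\}.
\]
A model $f=(\cP,\sigma)$ outputs $f(x)=\sigma(\cA)$ on the cell
$\cA\in\cP$ that contains $x$. The symbol $\bot$ stands for deferring:
the classifier $f_{|b}$ agrees with $b$ where $f=\bot$, and with $f$
elsewhere. The \emph{uncoverage} of $f$ is $U(f)=P(f(X)=\bot)$.

\subsection{Trading Off Risk and Uncoverage}

Each model determines a point in the plane. For $\cG\subseteq\cF$, we
collect these points in
\[
  S(\cG)=\big\{\big(U(f),R(f_{|b})\big)\mid f\in\cG\big\},
\]
and define the trade-off curve of $\cG$ by
\begin{equation}\label{eqn:curve}
  \gamma_\cG(t)=\inf\big\{r\mid (u,r)\in\conv(S(\cG)),\ u\leq t\big\},
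  \qquad t\in[0,1].
\end{equation}
Charging a price $\lambda\geq0$ for deferring gives the Lagrangian
objective $\Phi_\lambda(f)=R(f_{|b})+\lambda U(f)$.

\section{Bound on Conversion Accuracy}
\label{sec:bound}

The bound has three error terms. The first is the inhomogeneity of the
black box,
\begin{equation}\label{eqn:alpha}
  \alpha=\sup_{\cP\in\cC}\sum_{\cA\in\cP}
  \Big(P\big(X\in\cA,\,b(X)\neq Y\big)-P(X\in\cA)\,R(b)\Big)_+,
\end{equation}
with $z_+=\max\{z,0\}$. For the second, let
$R(\cP)=\min_{\sigma:\cP\to\{0,1\}}R\big((\cP,\sigma)\big)$ be the best
risk on $\cP$ without deferring, and let $R^*=\inf_{\cP\in\cC}R(\cP)$.
The learner picks a partition $\hat\cP\in\cC$ with
\begin{equation}\label{eqn:epsilon}
  R(\hat\cP)=R^*+\epsilon.
\end{equation}
For the third, the learner converts $\hat\cP$ into models
$\hat f_\lambda=(\hat\cP,\hat\sigma_\lambda)$ such that
\begin{equation}\label{eqn:delta}
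  \Phi_\lambda(\hat f_\lambda)\leq
  \min_{\sigma:\hat\cP\to\{0,1,\bot\}}
  \Phi_\lambda\big((\hat\cP,\sigma)\big)+\delta
  \qquad\text{for all }\lambda\geq0.
\end{equation}
Let $\hat\cG=\{\hat f_\lambda\mid\lambda\geq0\}$. The curve of the
learner is $\gamma=\gamma_{\hat\cG}$, and that of the oracle is
$\gamma^*=\gamma_\cF$.

\begin{theorem}[\citealp{Schwartz2026}, Theorem~1]\label{thm:main}
Under \eqref{eqn:alpha}, \eqref{eqn:epsilon} and \eqref{eqn:delta},
every $t\in[0,1]$ satisfies
\[
  \gamma(t)-\gamma^*(t)
  \leq R(\hat\cP)(1-2R^*)+\delta+\alpha
  \leq \tfrac18(1+2\epsilon)^2+\delta+\alpha.
\]
\end{theorem}

Figure~\ref{fig:lines} shows the idea of the proof, on an example in
which both inequalities are equalities.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=6.5cm,y=12cm,>=stealth,font=\small]
  \draw[->] (0,0)--(1.08,0) node[right] {uncoverage};
  \draw[->] (0,0)--(0,0.29) node[above] {risk};
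  \draw[blue,very thick] (0,0.25)--(1,0)
    node[pos=0.4,above right] {$\gamma=L$};
  \draw[green!50!black,very thick,dashed] (0,0.25)--(0.5,0)--(1,0);
  \node[green!50!black] at (0.32,0.125) {$\gamma^*$};
  \draw (0,0.125)--(0.5,0);
  \node at (0.13,0.05) {$L-\frac18$};
  \draw[<->,red,thick] (0.5,0)--(0.5,0.125) node[midway,right] {$\frac18$};
  \node[left] at (0,0.25) {$\frac14$};
  \node[left] at (0,0.125) {$\frac18$};
  \node[below] at (0.5,0) {$\frac12$};
  \node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{Both curves lie between the line $L$ of random deferral and a
parallel line. In this example $\alpha=\epsilon=\delta=0$; it is
described in Appendix~\ref{app:example}.}
\label{fig:lines}
\end{figure}

\subsection{Proof of Theorem~\ref{thm:main}}

Abbreviate $\rho=R(\hat\cP)$ and $\beta=R(b)$. The risks of the constant
labelings $0$ and $1$ sum to $1$, so $\rho\leq\frac12$. Deferring with
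probability $u$, independently of the data, and otherwise using the best
labels on $\hat\cP$, has risk
\[
  L(u)=(1-u)\rho+u\beta.
\]
Our first lemma says that conversion does as well as this, up to
$\delta$.

\begin{lemma}\label{lem:learner}
If $0\leq u\leq t\leq1$, then $\gamma(t)\leq L(u)+\delta$.
\end{lemma}

\begin{proof}
In \eqref{eqn:delta}, compare with the labeling that defers everywhere
and with the best labeling that defers nowhere. This gives
\[
  \Phi_0(\hat f_0)\leq\beta+\delta
  \qquad\text{and}\qquad
  \Phi_\lambda(\hat f_\lambda)\leq\rho+\delta
  \quad\text{for all }\lambda\geq0.
\]
In particular, $U(\hat f_\lambda)\leq(\rho+\delta)/\lambda\to0$ as
$\lambda\to\infty$. As $\hat\cP$ has finitely many labelings,
$U(\hat f_\mu)=0$ for some $\mu$. Now average the points of $\hat f_\mu$
and $\hat f_0$ with weights $1-u$ and $u$. The result lies in
$\conv(S(\hat\cG))$, has uncoverage $u\,U(\hat f_0)\leq t$, and has risk
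at most $L(u)+\delta$.
\end{proof}

Our second lemma says that the oracle cannot do much better.

\begin{lemma}\label{lem:oracle}
If $(u,r)\in\conv(S(\cF))$, then $L(u)-r\leq\rho(1-2R^*)+\alpha$.
\end{lemma}

\begin{proof}
The inequality defines a half-plane, so it suffices to check it for
$u=U(f)$ and $r=R(f_{|b})$ with $f\in\cF$. Let $D=\{x\mid f(x)=\bot\}$
and $e=P(X\notin D,\,f(X)\neq Y)$.

Replacing every $\bot$ in $f$ by $0$, or every $\bot$ by $1$, gives two
models in $\cF$ that never defer. Their risks sum to $2e+u$, so
\begin{equation}\label{eqn:guess}
  2e+u\geq2R^*.
\end{equation}
The complement of $D$ is a union of cells of $f$, so \eqref{eqn:alpha}
gives $P(X\notin D,\,b(X)\neq Y)\leq(1-u)\beta+\alpha$. Of the total
error $\beta$ of the black box, at least $u\beta-\alpha$ therefore falls
in $D$, and
\begin{equation}\label{eqn:box}
  r\geq e+u\beta-\alpha.
\end{equation}
Using \eqref{eqn:box}, then $2\rho\leq1$, and then \eqref{eqn:guess}, we
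obtain
\[
  L(u)-r
  \;\leq\;(1-u)\rho-e+\alpha
  \;\leq\;\rho(1-u-2e)+\alpha
  \;\leq\;\rho(1-2R^*)+\alpha. \qedhere
\]
\end{proof}

Adding the two lemmas gives $\gamma(t)-r\leq\rho(1-2R^*)+\delta+\alpha$
for every $(u,r)\in\conv(S(\cF))$ with $u\leq t$. By \eqref{eqn:curve},
the infimum of such $r$ is $\gamma^*(t)$, which proves the first
inequality of Theorem~\ref{thm:main}. The second is $xy\leq(x+y)^2/4$
for $x=2\rho$ and $y=1-2R^*$, whose sum is $1+2\epsilon$ by
\eqref{eqn:epsilon}. \qed

\section{Conclusion}

The conversion bound follows from the fact that, when the black box is
homogeneous, no model in the class is much better than a good partition
with random deferral. The proof uses only two of the converted models,
one for each extreme price. The guarantee thus does not depend on how
well the leaves are selected at intermediate prices.

\paragraph{Limitations and future work}
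Like the original, our proof concerns convex hulls, whose points may
require randomizing between models. The constant $1/8$ cannot be lowered
under the stated assumptions (Appendix~\ref{app:example}), so a smaller
constant would have to use more information, such as the splitting
criterion that produced the tree. The restriction to two classes, on the
other hand, is easily removed (Appendix~\ref{app:multiclass}).

\subsection*{AI Use Statement}
The proofs and the text of this note were produced by an AI system,
Claude.

\appendix
\section{Supplement to Section~\ref{sec:bound}}

Neither of the following remarks is needed for the proof of
Theorem~\ref{thm:main}.

\subsection{An Example Whose Gap Equals $1/8$}
\label{app:example}

Let $X=(X^{(1)},X^{(2)},X^{(3)})$ consist of independent fair bits, and
let $Y=b(X)=X^{(2)}X^{(3)}$, so that $\alpha=\beta=0$. Let $\cC$ consist
of the three stumps that split on one bit. Each has $R(\cP)=\frac14$.
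Take $\hat\cP$ to be the split on $X^{(1)}$ and convert it exactly, so
that $\epsilon=\delta=0$.

On both cells of $\hat\cP$, either label has error rate at least
$\frac14$. All points of $\conv(S(\hat\cG))$ therefore satisfy
$r\geq(1-u)/4$, and with Lemma~\ref{lem:learner} we get
$\gamma(t)=(1-t)/4$. The oracle can split on $X^{(2)}$, predict $0$ when
$X^{(2)}=0$ and defer otherwise, which gives the point $(\frac12,0)$.
Together with the point $(0,\frac14)$ and the lower bound
\eqref{eqn:guess}, this shows that $\gamma^*(t)=(\frac14-\frac t2)_+$.
The gap at $t=\frac12$ is $\frac18$.

\subsection{More Than Two Classes}
\label{app:multiclass}

\citet{Schwartz2026} leave the multi-class analysis for future work.
Suppose there are $K\geq2$ labels, keep all other definitions, and set
$\kappa=1-1/K$. Averaging over the $K$ constant labelings gives
$\rho\leq\kappa$. Averaging over the $K$ ways to replace every $\bot$ by
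one fixed label turns \eqref{eqn:guess} into $e+\kappa u\geq R^*$.
Lemma~\ref{lem:learner} and \eqref{eqn:box} are unchanged, and
\[
  (1-u)\rho-e\;\leq\;\rho\,(1-u-e/\kappa)\;\leq\;\rho\,(1-R^*/\kappa).
\]
Concluding as before, now with $x=\rho$ and $y=\kappa-R^*$, we find
\[
  \gamma(t)-\gamma^*(t)
  \leq R(\hat\cP)\Big(1-\frac{R^*}{\kappa}\Big)+\delta+\alpha
  \leq\frac{(\kappa+\epsilon)^2}{4\kappa}+\delta+\alpha.
\]
The same replacement of $\frac12$ by $\kappa$ can also be made in the
original proof.

\end{document}
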